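# The exact type II error exponent of Roy's largest root test under the non-Gaussian spiked model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the exponential rate of the probability that the largest eigenvalue of a spiked sample covariance matrix falls below its typical value. The entries need only have mean zero and variance one. If the spike directions are delocalized, the rate is the Gaussian one for every such distribution, whether discrete, skewed or heavy-tailed. If they have a localized part, the rate is given by a finite-dimensional variational formula. Under further moment conditions the result extends to the Tracy–Widom critical value, which gives the exact type II error exponent of Roy's largest root test. We then compare this test with the Wilks, Lawley–Hotelling and Bartlett–Nanda–Pillai tests. For diverging spikes along coordinate axes, Roy's test has the smallest type II error at every rate of divergence.

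## 1. Introduction

Let $\mathbf X$ be a $p\times n$ matrix with i.i.d. standardized entries, and let $\lambda_1\ge\dots\ge\lambda_p$ be the eigenvalues of $\mathbf B=\frac1n\mathbf T\mathbf X\mathbf X^\top\mathbf T^\top$. Four classical criteria can be used to test $\mathbf T\mathbf T^\top=\mathbf I$ against a spiked alternative:

- Wilks' statistic $U=\sum_i\log(1+\lambda_i)$;
- the Lawley–Hotelling trace $W=\sum_i\lambda_i$;
- the Bartlett–Nanda–Pillai trace $V=\sum_i\lambda_i/(1+\lambda_i)$;
- Roy's largest root $R=\lambda_1$.

The first three are linear spectral statistics (LSSs). Suppose that $p/n\to c$. For Gaussian data with spikes below $1+\sqrt c$, optimal tests use all the eigenvalues [15, 24]. A spike above this threshold creates an outlier [5], and the power of Roy's test tends to one.

Liu, Hu, Bai and Song [21] and Liu, Hu, Bai and Lv [22] studied which test is best for large spikes and non-Gaussian data. They proved central limit theorems (CLTs) and compared the arguments of the resulting normal approximations. On this basis, Theorem 3.4 of [22] ranks $W$ first when the leading spike is of order $\sqrt n$ or larger. However, a CLT does not distinguish between two powers that both tend to one. The ranking depends on how fast the type II errors vanish. For Roy's test, this means estimating the probability that an outlier fails to appear.

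For Gaussian matrices, such probabilities follow from spherical integrals. See Maïda [23], Guionnet and Husson [17], and especially Bianchi, Debbah, Maïda and Najim [7], who obtained error exponents for one spike and complex Gaussian data. The non-Gaussian theory concerns the upper tail of $\lambda_1$. That rate is universal for sharp sub-Gaussian entries [16, 19]. It depends on the distribution for other sub-Gaussian entries [2, 13], and even the speed changes for heavier tails [1]. To our knowledge, the lower-tail rate of an outlier has not been determined for non-Gaussian entries.

The contributions of this paper are as follows.

- We find this rate for every entry distribution with finite variance (Theorem 3.1). For delocalized spikes it is universal and explicit.
- We extend the result to thresholds at the spectral edge (Theorem 3.2). This gives the error exponent of Roy's test at a fixed level, and a minimax property (Theorem 3.3).
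- For diverging spikes along coordinate axes and entries with a suitable density, we show that $R$ beats $U$, $W$ and $V$ by a superexponential factor (Theorem 3.4). The ranking suggested by the normal approximation is therefore reversed.

The lower tail is universal because an upper bound on the norm of a matrix passes to its submatrices. The few rows and columns on which non-Gaussian effects localize can be deleted at negligible cost. Our proof combines three known techniques: Lindeberg's method for free energies [9, 12], Grothendieck-type regularization [11, 20, 26], and the barrier method of Batson, Spielman and Srivastava [6] (see also [10]).

Section 2 describes the model and Section 3 states the results. Section 4 contains their proofs. The proofs of three lemmas are postponed to Section 5.

## 2. Model

All matrices are real. We write $\preceq$ for the positive semidefinite order and $\|\cdot\|_F$ for the Frobenius norm. The letter $C$ denotes a constant independent of $n$.

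**Assumption 1.** The $x_{ij}$ are i.i.d. with a fixed law $\mu$ of mean zero and variance one, and $c_n=p/n\to c\in(0,\infty)$.

**Assumption 2.** There are fixed integers $0\le k\le d$ and a fixed $d\times d$ matrix $\boldsymbol\Sigma_0\succeq\mathbf I$, with eigenvalues $\alpha_1\ge\dots\ge\alpha_d$, such that
$$\mathbf T^\top\mathbf T=\mathbf I+\mathbf U(\boldsymbol\Sigma_0-\mathbf I)\mathbf U^\top .$$
Here $\mathbf U$ is a nonrandom $p\times d$ matrix with orthonormal columns. Its first $k$ columns are $\boldsymbol e_1,\dots,\boldsymbol e_k$, and the entries of its other columns tend to zero uniformly.

The spikes are the $\alpha_i$ that exceed one. They are delocalized when $k=0$, and they lie along coordinate axes when $k=d$ and $\boldsymbol\Sigma_0$ is diagonal. A general $\boldsymbol\Sigma_0$ allows each direction to have both a localized and a delocalized part.

Put $\mathbf K=(\mathbf T^\top\mathbf T)^{-1}=\mathbf I-\mathbf U(\mathbf I-\boldsymbol\Sigma_0^{-1})\mathbf U^\top$. Then $\alpha_1^{-1}\mathbf I\preceq\mathbf K\preceq\mathbf I$, and
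$$\lambda_1\le r\iff \mathbf X\mathbf X^\top\preceq nr\mathbf K. \tag{1}$$

Let $F^c$ be the Marchenko–Pastur law. Put $b=(1+\sqrt c)^2$, $b_n=(1+\sqrt{c_n})^2$ and $\phi(\alpha)=\alpha+c\alpha/(\alpha-1)$. For $r\ge b$, let $\psi(r)\ge1+\sqrt c$ be the solution of $\phi(\psi)=r$, and define
$$G_r(a)=\begin{cases}0,&0\le a\le\psi(r),\\[2pt] \dfrac12\displaystyle\int_{\psi(r)}^a\Big(\frac c{r-s}+\frac1s-1\Big)ds,&\psi(r)<a<r,\\[6pt] \infty,&a\ge r.\end{cases}$$
Let $\boldsymbol z\in\mathbb R^d$ have independent coordinates, the first $k$ with law $\mu$ and the others standard normal. The Cramér transform of $\boldsymbol z\boldsymbol z^\top$ is
$$\Lambda^*(\mathbf S)=\sup_{\boldsymbol\Gamma=\boldsymbol\Gamma^\top}\big\{\operatorname{tr}\boldsymbol\Gamma\mathbf S-\log\mathbb E\,e^{\boldsymbol z^\top\boldsymbol\Gamma\boldsymbol z}\big\}.$$
Our rate function is
$$I(r)=\inf_{\mathbf S\succeq0}\Big\{\Lambda^*(\mathbf S)+\operatorname{tr}G_r\big(\boldsymbol\Sigma_0^{1/2}\mathbf S\boldsymbol\Sigma_0^{1/2}\big)\Big\}\in[0,\infty]. \tag{2}$$

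## 3. Main results

### 3.1. Asymptotic results for the largest root

**Theorem 3.1 (Lower tail of an outlier).** Under Assumptions 1 and 2, for every $r>b$,
$$\lim_{n\to\infty}\frac1n\log\mathbb P(\lambda_1\le r)=-I(r).$$
The function $I$ is continuous from $[b,\infty)$ to $[0,\infty]$, and $I(r)>0$ if and only if $\alpha_1>\psi(r)$.

**Corollary 3.1.** (i) If $k=0$, then for every $\mu$,
$$I(r)=\sum_{i:\ \alpha_i>\psi(r)}\ \int_{\psi(r)}^{\alpha_i}\frac{\phi(s)-r}{2s^2}\,ds. \tag{3}$$
(ii) If $k=d=1$, then $I(r)=\inf_{s\ge0}\{\Lambda^*(s)+G_r(\alpha_1s)\}$, where $\Lambda^*$ is the Cramér transform of $x_{11}^2$. For Rademacher entries this equals $G_r(\alpha_1)$.

Roy's critical value lies within $O(n^{-2/3})$ of $b_n$, so Theorem 3.1 only bounds its type II error from above. The next result supplies the matching lower bound.

**Theorem 3.2 (Thresholds at the edge).** Suppose in addition that $c\ne1$, that $\mu$ has all moments, and that $\mathbb Ex_{11}^4>1$. If $r_n\to b$ and $r_n\ge b_n-n^{-1/2}$, then
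$$\lim_{n\to\infty}\frac1n\log\mathbb P(\lambda_1\le r_n)=-I(b).$$

The condition $\mathbb Ex_{11}^4>1$ excludes only the Rademacher law.

### 3.2. Power analysis

Each of the four tests rejects $H_0:\mathbf T\mathbf T^\top=\mathbf I$ for large values of its statistic and has asymptotic level $\xi\in(0,1)$. As in [22], Roy's test uses the Tracy–Widom critical value $b_n+O(n^{-2/3})$. Denote the type II error probabilities by $\beta_U,\beta_W,\beta_V,\beta_R$.

**Theorem 3.3 (Bounded spikes).** Suppose that the assumptions of Theorem 3.2 hold and that $\alpha_1>1+\sqrt c$.

(i) We have $n^{-1}\log\beta_R\to-I(b)<0$, whereas $\beta_U$, $\beta_W$ and $\beta_V$ stay bounded away from zero.

(ii) For Gaussian entries, every test of asymptotic level $\xi$ based on the eigenvalues has type II error at least $e^{-nI(b)-o(n)}$.

For delocalized spikes, Roy's test thus attains the Gaussian optimum under every entry law covered by Theorem 3.2. No eigenvalue test has a better worst-case exponent over these laws.

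**Theorem 3.4 (Diverging spikes).** Let $\mathbf T=\operatorname{diag}(\alpha_1^{1/2},\dots,\alpha_M^{1/2},1,\dots,1)$, with $M\ge1$ fixed and $\min_i\alpha_i\to\infty$. Suppose that Assumption 1 holds, that $\mathbb Ex_{11}^4<\infty$, and that $\mu$ has a bounded density which is bounded away from zero near the origin. Then
$$\beta_R\le e^{Cn}\prod_{i=1}^M\alpha_i^{-n/2},\qquad \frac1n\log\frac{\beta_R}{\min(\beta_U,\beta_W,\beta_V)}\to-\infty .$$

**Remark 3.1.** Theorem 3.4 covers Models 1 and 2 of [22] with both distributions simulated there. By invariance it also covers Gaussian data with arbitrary spike directions. It is consistent with normal approximations of the power, whose errors are only claimed to be $o(1)$. We do not treat diverging spikes in general directions for non-Gaussian data, or a bulk other than the identity.

## 4. Technical proofs

### 4.1. Preliminary results

We use the following known facts.

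**(F1)** Empirical means of i.i.d. vectors in a finite-dimensional space satisfy the large deviation lower bound on open sets and the upper bound on compact sets. The rate is the Cramér transform, and no moment condition is needed [14, Section 6.1].

**(F2)** For Gaussian entries and $\mathbf T=\mathbf I$, the extreme nonzero eigenvalues converge to the edges of $F^c$ [4]. The empirical spectral distribution leaves any fixed neighborhood of $F^c$ with probability at most $e^{-n^2/C}$ for large $n$ [18].

**(F3)** A convex $1$-Lipschitz function of independent variables bounded by $\kappa$ differs from its median by more than $t$ with probability at most $4e^{-t^2/(16\kappa^2)}$ [27].

**(F4)** Suppose that $\mathbf T=\mathbf I$, that $\mu$ has all moments, and that $p/n$ stays in a compact subset of $(0,\infty)\setminus\{1\}$. Let $\gamma_i$ be the quantiles of $F^{c_n}$. Then for every $\varepsilon>0$, $\sum_i|\lambda_i^{1/2}-\gamma_i^{1/2}|\le n^\varepsilon$ with probability tending to one. This follows by summing the bounds in [8, Theorem 2.10].

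**(F5)** If $\mathbf T=\mathbf I$ and $1<\mathbb Ex_{11}^4<\infty$, then each of $U,W,V$, after a deterministic centering, converges to a nondegenerate normal law [3, 25].

We also use the Marchenko–Pastur equation. For $z\ge b$, the quantity $u(z)=c\int(z-\lambda)^{-1}dF^c(\lambda)$ is the unique solution of
$$z=\frac cu+\frac1{1-u},\qquad 0<u\le\frac{\sqrt c}{1+\sqrt c}. \tag{4}$$

**Lemma 4.1.** (i) For $r>b$ and $a\ge0$,
$$G_r(a)=\sup_{t\ge0}\frac12\Big\{c\int\log\Big(1+\frac t{r-\lambda}\Big)dF^c(\lambda)-t\Big(1-\frac ar\Big)\Big\}.$$
(ii) The function $I$, with values in $[0,\infty]$, is jointly continuous in $(c,r,\boldsymbol\Sigma_0)$ on the set where $r\ge(1+\sqrt c)^2$ and $\boldsymbol\Sigma_0\succeq\mathbf I$. It vanishes exactly when $\alpha_1\le\psi(r)$.

Call a matrix with independent entries *hybrid* if the entries of its first $k$ rows have law $\mu$ and all others are standard normal.

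**Lemma 4.2.** If $\mathbf X$ is hybrid and $r_n\to r>b$, then $n^{-1}\log\mathbb P(\lambda_1\le r_n)\to-I(r)$. This probability is the same for all $\mathbf U$ with orthonormal columns whose first $k$ columns are $\boldsymbol e_1,\dots,\boldsymbol e_k$.

For $i>k$, let $\boldsymbol u_i$ be the $i$th row of $\mathbf U$, and put $\omega_i=(n^{-1}+|\boldsymbol u_i|^2)^{1/2}$. Then
$$\max_i\omega_i\to0,\qquad \sum_i\omega_i^2\le C .$$
Call a pair of index sets $S\subset\{1,\dots,p\}$, $J\subset\{1,\dots,n\}$ *$\varepsilon$-large* if
$$\{1,\dots,k\}\subset S,\qquad \sum_{i\notin S}\omega_i^2\le\varepsilon,\qquad |J|\ge(1-\varepsilon)n .$$
Such an $S$ omits at most $\varepsilon n$ rows, and the omitted part of $\mathbf U$ has squared Frobenius norm at most $\varepsilon$.

**Lemma 4.3 (Comparison).** Let one of $\mathbf X,\mathbf X'$ be as in Assumption 1 and the other hybrid. Fix $r,\varepsilon,L>0$. For large $n$,
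$$\mathbb P(\mathbf X\mathbf X^\top\preceq nr\mathbf K)\le e^{\varepsilon n}\max_{(S,J)\ \varepsilon\text{-large}}\mathbb P\big(\mathbf X'_{SJ}\mathbf X_{SJ}'^{\top}\preceq n(r+\varepsilon)\mathbf K_{SS}\big)+e^{-Ln}.$$
If $\mu$ has all moments, the event on the right may also require that $|x'_{ij}|\le n^{1/2000}$ for all $i\in S$ with $i>k$ and all $j\in J$.

### 4.2. Proof of Theorem 3.1

The properties of $I$ are in Lemma 4.1.

*Upper bound.* Apply Lemma 4.3 with $\mathbf X'$ hybrid. For an $\varepsilon$-large pair, the rows of $\mathbf U$ indexed by $S$ form a block matrix $\operatorname{diag}(\mathbf I_k,\mathbf F)$ with $(1-\varepsilon)\mathbf I\preceq\mathbf F^\top\mathbf F\preceq\mathbf I$. Replacing $\mathbf F$ by $\mathbf F(\mathbf F^\top\mathbf F)^{-1/2}$ changes $\mathbf K_{SS}$ by at most $C\varepsilon$ in norm. This change is absorbed by raising the threshold to $n(r+C\varepsilon)$.

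Rotate the Gaussian rows so that the spike space is spanned by the first $d$ coordinates. Then discard other rows and columns until exactly $p-\lfloor\varepsilon n\rfloor$ rows and $\lceil(1-\varepsilon)n\rceil$ columns remain. The resulting upper bound does not depend on $(S,J)$, and Lemma 4.2 gives its rate. Letting $L\to\infty$ and $\varepsilon\to0$ and using Lemma 4.1(ii), we obtain
$$\limsup n^{-1}\log\mathbb P(\lambda_1\le r)\le-I(r).$$

*Lower bound.* We may assume $I(r)<\infty$. Fix $r'\in(b,r)$ close to $r$, and then a small $\varepsilon$. Consider the enlarged model with $n'=\lceil n/(1-\varepsilon)\rceil$ columns and $p'=p+\lceil\varepsilon n'\rceil$ rows, in which $\mathbf U$ is padded with zero rows.

Apply Lemma 4.3 to this model at threshold $r'$, now with $\mathbf X$ hybrid. By Lemmas 4.1 and 4.2, there is an $\varepsilon$-large pair such that
$$\mathbf X'_{SJ}\mathbf X_{SJ}'^\top\preceq n'(r'+\varepsilon)\mathbf K_{SS} \tag{5}$$
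has probability at least $\exp\{-n(I(r')+o_\varepsilon(1))\}$. Here $\mathbf X'$ has i.i.d. entries with law $\mu$, and $o_\varepsilon(1)\to0$ as $\varepsilon\to0$.

We have $|J|\ge n$. Moreover, each original row missing from $S$ can be replaced by a distinct padded row in $S$. Hence (5) implies that a fixed $p\times n$ submatrix $\widetilde{\mathbf X}$, with rows suitably ordered, satisfies
$$\widetilde{\mathbf X}\widetilde{\mathbf X}^\top\preceq n'(r'+\varepsilon)\widetilde{\mathbf K}.$$
Here $\widetilde{\mathbf K}$ is obtained from $\mathbf K$ by setting the missing rows of $\mathbf U$ to zero. Therefore $\widetilde{\mathbf K}\preceq\mathbf K+2\sqrt\varepsilon\,\mathbf I\preceq(1+2\alpha_1\sqrt\varepsilon)\mathbf K$. For small $\varepsilon$, the matrix $\widetilde{\mathbf X}$ thus satisfies (1). Letting $\varepsilon\to0$ and then $r'\uparrow r$ finishes the proof. $\square$

**Remark 4.1.** If $\mu$ has all moments, the same proof shows that the lower bound persists when we also require $|x_{ij}|\le n^{1/1000}$ for all $i>k$ and all $j$.

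### 4.3. Proof of Corollary 3.1

Part (ii) is (2) with $d=1$. In part (i), $\Lambda^*(\mathbf S)=\frac12(\operatorname{tr}\mathbf S-d-\log\det\mathbf S)$. If $a_1\ge\dots\ge a_d$ are the eigenvalues of $\boldsymbol\Sigma_0^{1/2}\mathbf S\boldsymbol\Sigma_0^{1/2}$, then $\operatorname{tr}\mathbf S\ge\sum_ia_i/\alpha_i$, with equality when the eigenvectors are aligned. Hence
$$I(r)=\sum_i\min_{a>0}\Big\{\frac12\Big(\frac a{\alpha_i}-1-\log\frac a{\alpha_i}\Big)+G_r(a)\Big\}.$$
The term for a spike $\alpha\le\psi(r)$ is zero. For $\alpha>\psi(r)$, the convex function in braces is minimized at $a=r-c\alpha/(\alpha-1)$. The derivative of the minimum with respect to $\alpha$ is then $(\alpha-a)/(2\alpha^2)=(\phi(\alpha)-r)/(2\alpha^2)$, which gives (3). $\square$

### 4.4. Proof of Theorem 3.2

The upper bound follows from Theorem 3.1 and the continuity of $I$. For the lower bound, assume $I(b)<\infty$, fix a small $\delta>0$, and put $t_0=\lceil(1-\delta)n\rceil$. We apply Theorem 3.1 to the first $t_0$ columns. The remaining columns are then used to steer the top eigenvalue below $b_n-n^{-1/2}$.

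Let $\boldsymbol x_j$ be the columns of $\mathbf X$. For $t_0\le t\le n$, put
$$\mathbf W_t=\frac1n\sum_{j\le t}\boldsymbol x_j\boldsymbol x_j^\top,\qquad \mathbf H_t=r_n(\mathbf I-\mathbf K)+\mathbf W_t .$$
By (1), $\lambda_1\le r_n$ if and only if $\mathbf H_n\preceq r_n\mathbf I$. Let $F_t$ be the law $F^{p/t}$ dilated by $t/n$. Its right edge is $e_t=(\sqrt p+\sqrt t)^2/n$. Set
$$u_*=\frac{\sqrt{c_n}}{1+\sqrt{c_n}},\qquad \zeta_t=\frac{c_n}{u_*}+\frac t{n(1-u_*)} .$$
By (4) and direct calculation,
$$c_n\int\frac{dF_t(\lambda)}{\zeta_t-\lambda}=u_*,\qquad \zeta_t-e_t=\sqrt{c_n}\big(1-\sqrt{t/n}\big)^2,\qquad \zeta_n=b_n. \tag{6}$$

**Step 1: the bulk.** Let $\mathcal T_t$ be the event that $|x_{ij}|\le n^{1/1000}$ for $i>k$ and $j\le t$. Define $\mathbf W_t^\circ$ like $\mathbf W_t$, with the first $k$ rows of $\mathbf X$ set to zero. With $h_y(\lambda)=(\sqrt\lambda-y)_+$, let
$$\mathcal G_t=\Big\{\sup_{y\ge0}\Big|\operatorname{tr}h_y(\mathbf W_t^\circ)-p\int h_y\,dF_t\Big|\le n^{0.502}\Big\}.$$

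The trace is a convex $C$-Lipschitz function of $\mathbf X$. Conditionally on $\mathcal T_t$, which has probability $1-o(1)$, the entries remain independent. By (F4) and interlacing, the conditional median of the trace is within $n^{0.01}$ of $p\int h_y\,dF_t$. Applying (F3) on a grid of mesh $1/n$ in $y\in[0,n]$ gives
$$\mathbb P(\mathcal T_t\setminus\mathcal G_t)\le e^{-n^{1.001}}. \tag{7}$$

The matrix $\mathbf H_t-\mathbf W_t^\circ$ has bounded rank, so $\mathcal G_t$ has two consequences.

(a) For smooth compactly supported $f$, we have $|\operatorname{tr}f(\mathbf H_t)-p\int f\,dF_t|\le Cn^{0.502}$, where $C$ depends only on the support and the $C^2$ norm of $f$. Indeed, $f(\lambda)=f(0)+\int_0^\infty h_y(\lambda)\frac{d^2}{dy^2}f(y^2)\,dy$.

(b) Near the right edge, the eigenvalue counting function of $\mathbf H_t$ differs from $pF_t$ by at most $Cn^{0.752}$. This follows by taking difference quotients in $y$ with step $n^{-1/4}$.

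**Step 2: the barrier and its initial position.** Let $s=n^{-1/50}$. Put $\sigma_t=0$ for $t<n-\lfloor sn\rfloor$ and $\sigma_t=c_2(ns^3)^{-1/2}$ otherwise, where $c_2\in(0,1)$ is chosen below. Define
$$z_{t_0}=\zeta_{t_0}+n^{-0.495},\qquad z_{t+1}=z_t+\Delta_t,\qquad \Delta_t=\frac{1-\sigma_t}{n(1-u_*)} .$$
Since $n^{-1}\sum_t\sigma_t\sim c_2n^{-0.49}$, for large $n$ we have
$$|z_t-\zeta_t|\le Cn^{-0.49},\qquad z_n\le b_n-n^{-1/2}\le r_n. \tag{8}$$
Let
$$\mathcal A_t=\mathcal T_t\cap\big\{\mathbf H_t\prec z_t\mathbf I,\ \operatorname{tr}(z_t-\mathbf H_t)^{-1}\le nu_*\big\}.$$
By (8), $\mathcal A_n$ implies $\lambda_1\le r_n$.

Let $r'=\lim(e_{t_0}+\zeta_{t_0})/2$, and define $\boldsymbol\Sigma_0'$ by
$$\mathbf I-\boldsymbol\Sigma_0'^{-1}=\frac{b+\delta}{r'}(\mathbf I-\boldsymbol\Sigma_0^{-1}).$$
For small $\delta$ we have $\boldsymbol\Sigma_0'\succeq\mathbf I$, and $(r',\boldsymbol\Sigma'_0)\to(b,\boldsymbol\Sigma_0)$ as $\delta\to0$. Let $\mathbf K'$ correspond to $\boldsymbol\Sigma_0'$. Then $\mathbf W_{t_0}\preceq r'\mathbf K'$ implies $\mathbf H_{t_0}\preceq r'\mathbf I$ for large $n$. Since $r'>\lim e_{t_0}$, Theorem 3.1, Remark 4.1 and Lemma 4.1(ii) give
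$$\mathbb P(\mathbf H_{t_0}\preceq r'\mathbf I,\ \mathcal T_{t_0})\ge\exp\{-n(I(b)+o_\delta(1))\}.$$

On this event, $z_{t_0}$ is separated from the spectrum by a fixed distance. If $\mathcal G_{t_0}$ also holds, then (a) and (6) yield
$$n^{-1}\operatorname{tr}(z_{t_0}-\mathbf H_{t_0})^{-1}\le u_*-C^{-1}n^{-0.495}+Cn^{-0.498}\le u_* .$$
By (7), therefore,
$$\mathbb P(\mathcal A_{t_0})\ge\exp\{-n(I(b)+o_\delta(1))\}. \tag{9}$$

**Step 3: adding one column.** Work on $\mathcal A_t\cap\mathcal G_t$. Put $\boldsymbol x=\boldsymbol x_{t+1}$ and
$$\mathbf R=(z_{t+1}-\mathbf H_t)^{-1},\qquad \mathbf M=\frac{\mathbf R^2}{n\Delta_t\operatorname{tr}\mathbf R^2}+\frac{\mathbf R}n .$$
If $\boldsymbol x^\top\mathbf M\boldsymbol x\le1$, then $\boldsymbol x^\top\mathbf R\boldsymbol x<n$, so $\mathbf H_{t+1}\prec z_{t+1}\mathbf I$. The Sherman–Morrison formula also gives
$$\operatorname{tr}(z_{t+1}-\mathbf H_{t+1})^{-1}=\operatorname{tr}\mathbf R+\frac{\boldsymbol x^\top\mathbf R^2\boldsymbol x}{n-\boldsymbol x^\top\mathbf R\boldsymbol x}\le\operatorname{tr}\mathbf R+\Delta_t\operatorname{tr}\mathbf R^2\le\operatorname{tr}(z_t-\mathbf H_t)^{-1}.$$
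It remains to show that $\boldsymbol x^\top\mathbf M\boldsymbol x\le1$ has conditional probability bounded below.

The centered variable $Z=\boldsymbol x^\top\mathbf M\boldsymbol x-\operatorname{tr}\mathbf M$ satisfies
$$\mathbb EZ^2\ge\min(2,\mathbb Ex_{11}^4-1)\|\mathbf M\|_F^2,\qquad \mathbb EZ^4\le C\|\mathbf M\|_F^4,$$
the second bound being [4, Lemma B.26]. By Hölder's inequality, $\mathbb EZ_-=\frac12\mathbb E|Z|\ge C^{-1}\|\mathbf M\|_F$. The Paley–Zygmund inequality now gives $c_0,c_1>0$, depending only on $\mu$, such that
$$\mathbb P(Z\le-c_1\|\mathbf M\|_F)\ge2c_0 .$$
Since $\operatorname{tr}\mathbf M\le(1-u_*)/(1-\sigma_t)+u_*\le1+2\sigma_t$, it suffices to check that $2\sigma_t\le c_1\|\mathbf M\|_F$.

This is trivial when $\sigma_t=0$. Otherwise (6) and (8) give $|z_{t+1}-e_t|\le Cs^2$. Let $g_i>0$ be the distances from $z_{t+1}$ to the eigenvalues of $\mathbf H_t$, and let $y_0$ be a large constant multiple of $s^2$. By (b) and the square-root decay of the density of $F_t$,
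$$\#\{i:g_i\le y\}\asymp ny^{3/2}\qquad(y_0\le y\le C^{-1}).$$
Consequently
$$\sum_{g_i>y_0}g_i^{-2}\le Cny_0^{-1/2}\le C\sum_{g_i\le y_0}g_i^{-2}.$$
The last sum has at most $Cns^3$ terms. By Cauchy–Schwarz, $\operatorname{tr}\mathbf R^2\le C(ns^3)^{1/2}\|\mathbf R^2\|_F$. Thus $\|\mathbf M\|_F\ge C^{-1}(ns^3)^{-1/2}$, with $C$ independent of $c_2$. A small $c_2$ gives the required inequality.

**Step 4: conclusion.** The new column respects the truncation with probability $1-o(1)$. Step 3 and (7) therefore give
$$\mathbb P(\mathcal A_{t+1})\ge c_0\big(\mathbb P(\mathcal A_t)-e^{-n^{1.001}}\big).$$
Hence $\mathbb P(\mathcal A_n)\ge c_0^{\delta n}\mathbb P(\mathcal A_{t_0})-ne^{-n^{1.001}}$. Insert (9) and let $\delta\to0$. $\square$

### 4.5. Proof of Theorem 3.3

(i) The assertion about $\beta_R$ follows from Theorem 3.2. Each test function $f$ defining $U,W,V$ is increasing and $1$-Lipschitz on $[0,\infty)$, with $f(0)=0$. Weyl's monotonicity theorem gives
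$$\operatorname{tr}f(\mathbf A)\le\operatorname{tr}f(\mathbf A+\mathbf A')\le\operatorname{tr}f(\mathbf A)+\operatorname{tr}\mathbf A'\qquad(\mathbf A,\mathbf A'\succeq0). \tag{10}$$
Take $\mathbf A=\mathbf X^\top\mathbf X/n$ and $\mathbf A'=\mathbf X^\top(\mathbf T^\top\mathbf T-\mathbf I)\mathbf X/n$. Then each LSS exceeds its null version by at most $\sum_i(\alpha_i-1)+o_p(1)$. The claim follows from (F5).

(ii) The law of the eigenvalues does not depend on $\mathbf U$, so we may take $\mathbf U$ Haar distributed. The likelihood ratio is then
$$\mathcal L(\boldsymbol\lambda)=(\det\boldsymbol\Sigma_0)^{-n/2}\int\exp\Big\{\frac n2\operatorname{tr}\big[(\mathbf I-\boldsymbol\Sigma_0^{-1})\mathbf U^\top\operatorname{diag}(\boldsymbol\lambda)\mathbf U\big]\Big\}d\mathbf U .$$
It increases in each $\lambda_i$. Adding $\varepsilon$ to all the eigenvalues multiplies it by at most $e^{C\varepsilon n}$.

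By (F2), outside an event of null probability $e^{-n^2/C_\varepsilon}$, the bound $\lambda_1\le b+\varepsilon$ implies $\lambda_i\le\gamma_i+2\varepsilon$ for all $i$. So under the alternative,
$$\mathbb P(\lambda_1\le b+\varepsilon)\le e^{C\varepsilon n}\mathcal L(\boldsymbol\gamma)+e^{Cn-n^2/C_\varepsilon}.$$
Theorem 3.1 gives $\mathcal L(\boldsymbol\gamma)\ge e^{-nI(b)-o(n)}$.

Under the null, $\max_i|\lambda_i-\gamma_i|\le\varepsilon$ with probability tending to one. Every test of asymptotic level $\xi$ therefore has type II error at least $(1-\xi-o(1))e^{-C\varepsilon n}\mathcal L(\boldsymbol\gamma)$. Let $\varepsilon\to0$. $\square$

### 4.6. Proof of Theorem 3.4

Put $N=n^{-1}\sum_{i\le M}\sum_j\alpha_ix_{ij}^2$ and $\pi_n=\prod_i\alpha_i^{-n/2}$. For each fixed $L>0$ and large $n$,
$$(L/C)^{nM/2}\pi_n\le\mathbb P(N\le L)\le(CL)^{nM/2}\pi_n, \tag{11}$$
where $C$ does not depend on $L$. The upper bound uses the volume of an ellipsoid and the bound on the density. The lower bound comes from the box $|x_{ij}|\le(L/(M\alpha_i))^{1/2}$.

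If Roy's test accepts, then $N\le M\lambda_1\le M(b+1)$. Hence $\beta_R\le e^{Cn}\pi_n$.

Now replace the first $M$ rows of $\mathbf T\mathbf X$ by fresh rows with law $\mu$. This gives a null data matrix independent of $N$. By (10), each LSS is at most its value for this null matrix plus $N$. By (F5), that null value lies at least $L$ below the critical value with probability bounded below by some $q_L>0$. Thus
$$\min(\beta_U,\beta_W,\beta_V)\ge q_L(L/C)^{nM/2}\pi_n .$$
Since $L$ is arbitrary, the theorem follows. $\square$

## 5. Some derivations and calculations

**Proof of Lemma 4.1.** (i) The expression in braces is concave in $t$, with derivative $u(r+t)-(1-a/r)$. By (4), $u(r)=1-\psi(r)/r$. So the supremum is zero for $a\le\psi(r)$, and it is clearly infinite for $a\ge r$.

In between, (4) shows that the maximizer satisfies $r+t=cr/(r-a)+r/a$. The derivative of the supremum with respect to $a$ is $t/(2r)=G_r'(a)$.

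(ii) As a function with values in $[0,\infty]$, $G_r(a)$ is jointly continuous in $(c,r,a)$, because it diverges as $a\uparrow r$. Hence the infimum (2) is upper semicontinuous. Only $0\preceq\mathbf S\preceq r\mathbf I$ can contribute, and $\Lambda^*$ is lower semicontinuous. By compactness, the infimum is attained and is also lower semicontinuous.

If $\alpha_1\le\psi(r)$, then $\mathbf S=\mathbf I$ gives $I(r)=0$. Conversely, if $I(r)=0$, a minimizer has $\Lambda^*(\mathbf S)=0$. Taking $\boldsymbol\Gamma=-t\boldsymbol v\boldsymbol v^\top$ and letting $t\downarrow0$ shows that $\mathbf S\succeq\mathbf I$. The second term of (2) then vanishes only if $\alpha_1\le\psi(r)$. $\square$

**Proof of Lemma 4.2.** Rotating the Gaussian rows, we may take $\mathbf U=(\boldsymbol e_1,\dots,\boldsymbol e_d)$. This proves the second assertion. The event $\lambda_1\le r_n$ becomes
$$\mathbf Y^\top\mathbf Y+\mathbf G^\top\mathbf G\preceq nr_n\mathbf I .$$
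Here $\mathbf Y$ has i.i.d. columns distributed as $\boldsymbol\Sigma_0^{1/2}\boldsymbol z$, and $\mathbf G$ is an independent $(p-d)\times n$ standard Gaussian matrix.

Consider any deterministic sequence of values of $\mathbf Y$ for which the eigenvalues $a_{in}$ of $\mathbf Y\mathbf Y^\top/n$ converge to limits $a_i$. We claim that
$$\frac1n\log\mathbb P(\lambda_1\le r_n\mid\mathbf Y)\to-\sum_{i=1}^dG_r(a_i). \tag{12}$$

If some $a_{in}\ge r_n$, the conditional probability is zero. Otherwise, rotate the columns so that $\mathbf Y^\top\mathbf Y$ is diagonal, and write $\mathbf G=(\boldsymbol g_1,\dots,\boldsymbol g_d,\mathbf G_2)$ and $\mathbf W=\mathbf G_2\mathbf G_2^\top/n$. The event is
$$\mathbf W+\frac1n\sum_i\frac{r_n}{r_n-a_{in}}\boldsymbol g_i\boldsymbol g_i^\top\preceq r_n\mathbf I .$$
Up to a null set, this says that $\mathbf W\prec r_n\mathbf I$ and
$$\big(n^{-1}\boldsymbol g_i^\top\mathbf R\boldsymbol g_j\big)_{i,j\le d}\preceq\operatorname{diag}(1-a_{in}/r_n),\qquad \mathbf R=(r_n-\mathbf W)^{-1}. \tag{13}$$

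For the upper bound, keep only the diagonal inequalities in (13). They are independent given $\mathbf W$. For any $t_i\ge0$, Chernoff's bound shows that their probability is at most
$$\prod_ie^{nt_i(1-a_{in}/r_n)/2}\det(\mathbf I+t_i\mathbf R)^{-1/2}.$$
By (F2), outside an event of superexponentially small probability, $n^{-1}\log\det(\mathbf I+t_i\mathbf R)$ is at least its Marchenko–Pastur value minus any fixed $\varepsilon$. Lemma 4.1(i) gives the upper bound in (12).

For the lower bound we may assume that all $a_i<r$. By (F2), we may condition on a sequence $\mathbf W$ whose spectral distribution tends to $F^c$ and whose norm tends to $b$. Let $t_i$ be the maximizer in Lemma 4.1(i) for $a_i+\varepsilon<r$, and change the law of $\boldsymbol g_i$ to $N(0,(\mathbf I+t_i\mathbf R)^{-1})$.

Under the new law, the left side of (13) converges in probability to $\operatorname{diag}(u(r+t_i))$. Since $u(r+t_i)\le1-(a_i+\varepsilon)/r$, the inequality (13) holds with probability tending to one. The log likelihood ratio, divided by $n$, converges to $\sum_iG_r(a_i+\varepsilon)$. Letting $\varepsilon\to0$ proves (12).

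Because (12) holds along every convergent sequence, its upper and lower bounds hold locally uniformly in $\mathbf Y\mathbf Y^\top/n$. The event forces this matrix into a compact set. Cover that set by finitely many small neighborhoods and apply (F1) to $\boldsymbol\Sigma_0^{-1/2}\mathbf Y\mathbf Y^\top\boldsymbol\Sigma_0^{-1/2}/n$. This gives the upper bound with rate (2). The open-set bound in (F1), applied near a minimizer, gives the lower bound. $\square$

The comparison lemma rests on the following deterministic statement. A quadratic form that is nearly nonpositive on flat vectors is dominated by a diagonal form that is small on average.

**Lemma 5.1.** For all $C_0,\delta>0$ there are $\eta>0$ and $m\in\mathbb N$ with the following property. Let $\omega_1,\dots,\omega_N>0$ satisfy $\sum_i\omega_i^2\le C_0$. Let $\mathbf Q$ be a symmetric $N\times N$ matrix with $\mathbf Q+\mathbf J\mathbf Q\mathbf J\succeq-C_0\mathbf I$ for some diagonal sign matrix $\mathbf J$. Suppose that $\boldsymbol w^\top\mathbf Q\boldsymbol w\le\eta$ on the grid
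$$\mathcal W=\prod_{i=1}^N\omega_i\{0,\pm1/m,\dots,\pm1\}.$$
Then $\mathbf Q\preceq\mathbf D$ for a diagonal $\mathbf D\succeq0$ with $\sum_i\omega_i^2D_{ii}\le\delta^2$.

*Proof.* Round a point of the box $\prod_i[-\omega_i,\omega_i]$ to $\mathcal W$, independently and without bias in each coordinate. Since $Q_{ii}\ge-C_0/2$, the form is at most $\eta'=\eta+C_0^2/m^2$ on the whole box.

By semidefinite duality, both problems being strictly feasible,
$$v:=\max\{\operatorname{tr}\mathbf Q\mathbf M:\ \mathbf M\succeq0,\ M_{ii}\le\omega_i^2\}=\min\Big\{\sum_i\omega_i^2D_{ii}:\ \mathbf D\text{ diagonal},\ \mathbf D\succeq0,\ \mathbf D\succeq\mathbf Q\Big\}.$$
Take optimizers $\mathbf M$ and $\mathbf D$, and put $\mathbf D'=\mathbf D+C_0\mathbf I$. Then $-\mathbf Q\preceq\mathbf J\mathbf Q\mathbf J+C_0\mathbf I\preceq\mathbf D'$. Together with $\mathbf Q\preceq\mathbf D'$, this gives
$$|\boldsymbol w^\top\mathbf Q\boldsymbol w'|^2\le(\boldsymbol w^\top\mathbf D'\boldsymbol w)(\boldsymbol w'^\top\mathbf D'\boldsymbol w').$$

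Let $\boldsymbol g\sim N(0,\mathbf M)$, and let $\boldsymbol g'$ be obtained by clipping each $g_i$ to $[-A\omega_i,A\omega_i]$. Then $\mathbb E(g_i-g_i')^2\le3\omega_i^2/A^2$ and $\mathbb E(g_i+g_i')^2\le4\omega_i^2$. Hence
$$v=\mathbb E\,\boldsymbol g'^\top\mathbf Q\boldsymbol g'+\mathbb E(\boldsymbol g-\boldsymbol g')^\top\mathbf Q(\boldsymbol g+\boldsymbol g')\le A^2\eta'+\frac4A(v+C_0^2).$$
For $A\ge8$ this gives $v\le2A^2\eta'+8C_0^2/A$. Choose $A$ large, and then $\eta$ and $1/m$ small. $\square$

**Proof of Lemma 4.3.** Fix $\delta>0$, small in terms of $\varepsilon$. Put $\kappa_i=1/\omega_i$. If $\mu$ has all moments, put instead $\kappa_i=\min(1/\omega_i,n^{1/2000})$. For $x$ with law $\mu$ or $N(0,1)$, uniformly in $i>k$,
$$\begin{aligned}&\mathbb P(|x|>\kappa_i)=o(\omega_i^2),&&\mathbb E[|x|;|x|>\kappa_i]=o(\omega_i),\\&\mathbb E[x^2;|x|>\kappa_i]=o(1),&&\mathbb E[|x|^3;|x|\le\kappa_i]=o(1/\omega_i).\end{aligned} \tag{14}$$
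For $\kappa_i=1/\omega_i$, these estimates follow from finite variance and $\max_i\omega_i\to0$. For the second choice we also use $\omega_i^2\ge1/n$.

*Step 1: truncation.* Call column $j$ bad if $|x_{ij}|>\kappa_i$ for some $i>k$. By (14), a column is bad with probability $q=o(1)$. More than $\delta n$ columns are bad with probability at most $2^nq^{\delta n}$, which is superexponentially small.

The event in (1) is preserved when columns are deleted. At the cost of a factor $\binom n{\lfloor\delta n\rfloor}$, we may therefore assume that the matrices have $n_1=n-\lfloor\delta n\rfloor$ columns, and intersect with the event $\mathcal T$ that no column is bad.

*Step 2: a smooth functional.* Write $\boldsymbol a=(\boldsymbol a_1,\boldsymbol a_2)\in\mathbb R^k\times\mathbb R^{p-k}$. For $\boldsymbol w=(\boldsymbol a_2,\boldsymbol v)\in\mathbb R^{p-k}\times\mathbb R^{n_1}$, define
$$\boldsymbol w^\top\mathbf Q\boldsymbol w=\max_{\boldsymbol a_1}\big\{2n^{-1/2}\boldsymbol a^\top\mathbf X\boldsymbol v-r\,\boldsymbol a^\top\mathbf K\boldsymbol a-|\boldsymbol v|^2\big\}.$$
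This is a quadratic form because $\mathbf K\succ0$. The inequality $\mathbf X\mathbf X^\top\preceq nr\mathbf K$ is equivalent to $\mathbf Q\preceq0$.

Let $\mathbf J$ change the sign of $\boldsymbol v$. Taking $\boldsymbol a_1=0$ shows that $\mathbf Q+\mathbf J\mathbf Q\mathbf J\succeq-2\max(r,1)\mathbf I$. Give the coordinates of $\boldsymbol a_2$ the weights $\omega_i$, and those of $\boldsymbol v$ the weight $n^{-1/2}$. Let $\eta$ and $\mathcal W$ be supplied by Lemma 5.1, so that $\log|\mathcal W|\le C_\delta n$. For $\theta>0$, put
$$\Phi(\mathbf X)=\frac1\theta\log\sum_{\boldsymbol w\in\mathcal W}e^{\theta n\,\boldsymbol w^\top\mathbf Q\boldsymbol w}.$$
Then $\Phi\ge n\max_{\mathcal W}\boldsymbol w^\top\mathbf Q\boldsymbol w\ge0$. Moreover, $\Phi\le C_\delta n/\theta$ whenever $\mathbf Q\preceq0$.

*Step 3: replacing the entries.* Fix $\tau>0$ and an entry $(i,j)$ with $i>k$. Regard $f=e^{-\tau\Phi}$ as a function of this entry alone. Each $n\boldsymbol w^\top\mathbf Q\boldsymbol w$ is affine in it, with slope at most $2\omega_i$ in absolute value. Hence
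$$|f^{(l)}|\le C\omega_i^lf\qquad(l=1,2,3),$$
where $C$ depends only on $\tau$ and $\theta$. In particular, $f(x)\le Cf(0)$ for $|x|\le\kappa_i$. Taylor's formula and (14) give, for either entry law,
$$\mathbb E[f(x);|x|\le\kappa_i]=f(0)+\tfrac12f''(0)+o(\omega_i^2)f(0),$$
uniformly in the other entries. So one replacement multiplies the expectation by $e^{o(\omega_i^2)}$. Replacing all entries below the $k$th row yields
$$\mathbb E[e^{-\tau\Phi(\mathbf X)};\mathcal T]=e^{o(n)}\,\mathbb E[e^{-\tau\Phi(\mathbf X')};\mathcal T'],$$
where $\mathcal T'$ is the truncation event for $\mathbf X'$. Consequently
$$\mathbb P(\mathbf Q\preceq0,\ \mathcal T)\le e^{\tau C_\delta n/\theta+o(n)}\Big\{\mathbb P\big(\Phi(\mathbf X')\le\eta n,\ \mathcal T'\big)+e^{-\tau\eta n}\Big\}. \tag{15}$$
Choose $\tau$ with $\tau\eta>L+2$, and then $\theta$ with $\tau C_\delta/\theta<\delta$.

*Step 4: deletion.* If $\Phi(\mathbf X')\le\eta n$, Lemma 5.1 gives $\mathbf Q(\mathbf X')\preceq\mathbf D$, where $\mathbf D$ has weighted trace at most $\delta^2$. Delete the rows and columns whose entry in $\mathbf D$ exceeds $\delta$. Their squared weights sum to at most $\delta$, so the remaining pair $(S,J)$ is $2\delta$-large.

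For $\boldsymbol a$ supported on $S$ and $\boldsymbol v$ supported on $J$,
$$2n^{-1/2}\boldsymbol a^\top\mathbf X'\boldsymbol v\le r\,\boldsymbol a^\top\mathbf K\boldsymbol a+\delta|\boldsymbol a|^2+(1+\delta)|\boldsymbol v|^2 .$$
Optimizing over $\boldsymbol v$ gives
$$\mathbf X'_{SJ}\mathbf X_{SJ}'^\top\preceq n(1+\delta)(r+\alpha_1\delta)\mathbf K_{SS}.$$
There are at most $e^{o_\delta(1)n}$ possible pairs $(S,J)$. A union bound in (15), together with Step 1, proves the lemma when $\delta$ is small enough. The event $\mathcal T'$ supplies the additional bound on the entries. $\square$
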